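# Exact Partial Matching with Real Costs in Almost-Linear Time for Explicit Graphs and Polyhedral Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute a minimum-cost flow with arbitrary real costs, and polynomially bounded integer capacities and supplies, in $m^{1+o(1)}$ expected time on a real RAM. The bound does not depend on the costs. As a consequence, under $L_1$, $L_\infty$, or any fixed polyhedral norm in fixed dimension, an exact minimum-cost matching of size $k$ between two sets of at most $n$ points with real coordinates takes $O((n+k^{1+o(1)})\operatorname{polylog} n)$ expected time.

## 1 Introduction

Let $A$ be a set of $r$ red points and $B$ a set of $n\ge r$ blue points, and let the cost of a pair $(a,b)$ be $\|a-b\|$. *Geometric partial matching* asks for $k$ disjoint red-blue pairs of least total cost. In the *transportation problem* the points carry integer supplies and demands, and all supply must be shipped at least cost. We want exact solutions for arbitrary real coordinates, in time that depends only on the number of points.

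Such algorithms have remained quadratic. Vaidya [19] gave an $O(n^2\operatorname{polylog} n)$ bound for planar perfect matching under $L_1$ and $L_\infty$. Agarwal and Xiao, in work later published with Chang [2], obtained $O((n+k^2)\operatorname{polylog} n)$ for planar partial matching and $O(rn^{3/2}\operatorname{polylog} n)$ for unbalanced transportation. The balanced bound is $O(n^2\operatorname{polylog} n)$ [3].

For polyhedral norms the obstacle lies in the flow problem, since range trees give an equivalent network of near-linear size. Minimum-cost flow takes almost-linear time for small integer costs [8, 10]. For real costs, the standard bounds are still $O(n(m+n\log n))$ for the assignment problem [13] and Orlin's near-quadratic bound for flows [16].

### 1.1 Contributions

First, in Sections 3 and 4, we remove the dependence on the costs from almost-linear minimum-cost flow. We use a real RAM with the four arithmetic operations and comparisons. Our algorithms always return an optimal solution; only their running time is random.

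**Theorem 1.1.** *Let $G$ be a network with $m$ arcs, arbitrary real costs, and integer capacities and supplies of absolute value $m^{O(1)}$. An integral minimum-cost flow can be computed in $m^{1+o(1)}$ expected time.*

This covers minimum-cost bipartite matching of any prescribed size with real edge costs, for which we know of no earlier almost-linear bound. The special case of shortest paths with negative real lengths has seen rapid progress since Fineman's work [12], by different methods.

Next, in Section 5, we combine Theorem 1.1 with a reduction of partial matching to $O(k)$ points.

**Theorem 1.2.** *Fix a dimension and a polyhedral norm. Let $A$ and $B$ be sets of at most $n$ points with real coordinates. A minimum-cost matching of size $k$ can be computed in $O((n+k^{1+o(1)})\operatorname{polylog} n)$ expected time.*

**Theorem 1.3.** *Let $A$ and $B$ have sizes $r\le n$, real coordinates, and integer supplies and demands bounded by $n^{O(1)}$. An optimal transportation map can be computed in $n^{1+o(1)}$ expected time under a fixed polyhedral norm in fixed dimension. For any cost computable in constant time, it can be computed in $(rn)^{1+o(1)}$ expected time.*

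Only the last bound applies to Euclidean distances. We do not obtain an almost-linear algorithm for them, nor for real supplies.

We follow the dual central path using the dynamic cut data structure of van den Brand *et al.* [7], whose dual barrier method is the basis of our centering steps. Discarding arcs of large slack goes back to Tardos [18], and crossing long stretches of the central path at once to Vavasis and Ye [20].

The difficulty is that real costs can have $\Omega(m)$ relevant scales, so a typical scale must take $m^{o(1)}$ time. Two ideas make this possible. We maintain reduced costs for which only $m^{o(1)}$ arcs per scale, on average, are not negligible. We then show that moving the slacks along an almost $\ell_1$-shortest vector of reduced costs is paid for by a single function of range $O(m\log m)$, however many scales there are.

## 2 Preliminaries

### 2.1 Minimum-cost flow

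**Network.** We use the standard reduction to an uncapacitated bipartite network. An arc $e=(v,v')$ of capacity $b_e$ becomes a node of supply $b_e$, with an arc of cost $c_e$ to $v'$ and an arc of cost $0$ to $v$. The demand of $v$ grows by $b_e$.

From now on, $G$ has $m$ uncapacitated arcs, directed from supply nodes to demand nodes, and no isolated nodes. Its total supply is at most an integer $U=m^{O(1)}$, and $m$ is sufficiently large. Write $\partial x$ for the net outflow of $x$ and $\phi$ for the supply-demand function. A flow $x\ge0$ is *feasible* if $\partial x=\phi$; its entries are then at most $U$. We test feasibility by a maximum flow. For the analysis, fix an integral optimal flow $x^*$.

**Potentials.** The algorithm deletes arcs not used by $x^*$. The remaining arcs are *live*, and vectors are indexed by live arcs. For a potential $\pi$ on the nodes, let $\nabla\pi(v,v')=\pi(v')-\pi(v)$. We write $p\equiv p'$ if $p-p'=\nabla\pi$ for some $\pi$. In that case $(x-x^*)\cdot p=(x-x^*)\cdot p'$ for every feasible $x$.

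Let $\operatorname{gap}(x)=c\cdot(x-x^*)$. By LP duality there is a vector $c^*\equiv c$ with
$$c^*\ge0\qquad\text{and}\qquad \operatorname{gap}(x)=c^*\cdot x\quad\text{for every feasible }x.\tag{1}$$

### 2.2 Tools

We round only polynomially bounded numbers, and only to inverse-polynomial precision, so rounding can be done by binary search. We use dynamic connectivity [14] and top trees [4], both with polylogarithmic amortized time, and the following two results.

**Theorem 2.1** (van den Brand *et al.* [8]). *In a network with $h\le m^{O(1)}$ arcs and integer data bounded by $m^{O(1)}$, an integral minimum-cost flow and integral optimal potentials can be computed in $h\cdot m^{o(1)}$ time.*

**Theorem 2.2** (van den Brand *et al.* [7]). *Let $G'$ be a connected undirected multigraph on $V$ with $O(m)$ edges and capacities $w$ between $m^{-O(1)}$ and $m^{O(1)}$, undergoing edge insertions and deletions. Let $0<\zeta<1$. For some $\alpha=2^{O(\log^{3/4}m\log\log m)}$, a deterministic data structure maintains the following, with $\alpha m$ preprocessing time and amortized time $\alpha$ per update or query.*

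1. *A capacitated tree $T$ on a superset of $V$, determined by the edge updates. For every $X\subseteq V$, the minimum cut of $T$ separating $X$ from $V\setminus X$ has between $1$ and $\alpha$ times the capacity of the cut $X$ in $G'$. For a tree edge $f$, let $X_f\subseteq V$ be one side of $f$.*
2. *A zero-sum vector $g$ on $V$, updated two coordinates at a time, and a tree edge maximizing $|g(X_f)|/\operatorname{cap}(f)$.*
3. *A potential $\pi$ that can be read at any node. A* toggle *$(f,\eta)$ adds $\eta\mathbf 1_{X_f}$ to $\pi$. It reports a set of edges that includes every $e$ for which $w_e\nabla\pi(e)$ has changed by at least $\zeta$ since $e$ was inserted or last reported. The amortized time of a toggle, including reports, is $(\alpha/\zeta)(1+|\eta|\operatorname{cap}(f))$.*

Part 1 is the dynamic tree cut sparsifier of [7]. Parts 2 and 3 are the components of its min-ratio cut data structure. That structure toggles the edge found in part 2, but its toggling and detection routines do not use how the tree edge was chosen. We also apply them to other tree edges.

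Write $\|p\|_w=\sum_e w_e|p_e|$. Part 1 gives
$$\|\nabla\pi\|_w\le\sum_f\operatorname{cap}(f)|\eta_f|\qquad\text{for }\pi=\sum_f\eta_f\mathbf 1_{X_f}.\tag{2}$$
Conversely, apply part 1 to the level sets of any potential $\pi$. This shows that, up to an additive constant, $\pi$ has such a representation with $\sum_f\operatorname{cap}(f)|\eta_f|\le\alpha\|\nabla\pi\|_w$.

To keep $G'$ connected, we always add a *dummy* spanning path whose capacities are a sufficiently small inverse polynomial.

## 3 Scaling with real costs

### 3.1 Algorithm description

Set
$$H=m^2,\qquad \delta=\frac1{3Um^3},\qquad K=2^{\lceil\log^{7/8}m\rceil},\qquad L=\lfloor\log_Km\rfloor,\qquad N_j=\lfloor m/K^j\rfloor .$$
Thus $L=O(\log^{1/8}m)$ and $N_{L+1}=0$.

The algorithm keeps a multiplier $\lambda$ and a vector $s$ of *slacks*. It also keeps an explicit cost vector $c$, which it changes only to equivalent vectors. A live arc is *large* if $\lambda|c_e|>\delta$.

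There are nested arc sets $E_0\supseteq E_1\supseteq\cdots$, where $E_0$ contains all arcs. After each assignment to $\lambda$ in Algorithm 1, the large arcs are added to all existing sets. Deleted arcs stay in the sets. We call $E_j$ *overfull* if $|E_j|>2N_j$.

**Algorithm 1** Minimum-cost flow

```
1: function MCF(G, c, φ)
2:     λ ← 0;  s_e ← 1/U for all e;  j ← 0
3:     loop                                          ▷ one scale
4:         REPRICE(j)
5:         if c = 0 on all live arcs then
6:             return an integral feasible flow on the live arcs
7:         if no arc is large then λ ← 2δ / max_e |c_e|
8:         d ← λc on the large arcs, rounded to multiples of δ; 0 elsewhere
9:         ADVANCE(d);  λ ← 2λ
10:        j ← least index such that E_{j+1} is overfull
```

REPRICE reduces the number of large arcs. ADVANCE adds to $s$ a vector equivalent to $d$, and deletes some arcs. Let $t\ge1$ be the number of large arcs in line 8, and let $Q$ be the sum of $t$ over all scales. If the number of scales reaches $m^2$, we restart.

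Initially $s\equiv0$, because $G$ is bipartite. Line 7 changes $\lambda c$ by at most $2\delta$ per arc, and $d$ differs from $\lambda c$ by at most $\delta$ per arc. Hence
$$s\equiv\lambda c+\xi,\tag{3}$$
where $\xi$ starts at $0$ and has total $\ell_1$-variation at most $3m^3\delta=1/U$.

**Lemma 3.1.** *ADVANCE keeps $0<s_e\le2H$ on live arcs and never deletes an arc used by $x^*$. All calls together take $m^{o(1)}(m+Q)$ time.*

**Lemma 3.2.** *With probability at least $1/2$, both $Q$ and the time spent outside ADVANCE are $m^{1+o(1)}$.*

These lemmas prove Theorem 1.1. In line 6 the live arcs support $x^*$, and all feasible flows on them have equal cost. Theorem 2.1 finds one such flow. There are at most $Q+1<m^2$ scales in a run that obeys Lemma 3.2. Restarting any run that exceeds its time bound gives the expected running time.

We prove Lemma 3.2 in the rest of this section, and Lemma 3.1 in Section 4.

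### 3.2 A random spanning forest

Given a spanning forest of a weighted multigraph, the *load* of a forest edge is the weight of its fundamental cut. Other edges have load $0$. The following lemma adapts the constructions of Räcke [17] and Mądry [15].

**Lemma 3.3.** *There is a $\beta=2^{O(\sqrt{\log m}\log\log m)}$ with the following property. Given an unweighted multigraph with $h\le m$ edges, one can sample in $O(\beta h)$ time a spanning forest such that $\mathbb E[1+\operatorname{load}(e)]\le\beta$ for every edge $e$.*

*Proof.* We allow polynomially bounded weights $a_e\ge1$ and bound $\mathbb E[\operatorname{load}(e)]/a_e$ by recursion. Let $J=2^{\sqrt{\log m}}$.

We first build a distribution on pairs $(T,F)$, where $T$ is a spanning forest and $F\subseteq T$. Start with $R_e=0$ for all $e$ and repeat the following step.

Take a low-stretch spanning forest $T$ for lengths $\exp(R_e)/a_e$ and multiplicities $a_e$ [1, 15]. This takes near-linear time. Writing $b_f=\operatorname{load}_T(f)/a_f$, the stretch guarantee reads
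$$\sum_{f\in T}\exp(R_f)\,b_f\le\sigma\sum_e\exp(R_e),\qquad\sigma=\operatorname{polylog}m .$$
Group the edges of $T$ into classes $2^i\le b_f<2^{i+1}$. Find the highest class with at least $h/J$ edges, and let $F$ consist of this class and all lower ones. Give the pair $(T,F)$ mass $\omega=2^{-i-1}$, and add $\omega b_f\le1$ to $R_f$ for every $f\in F$. If no such class exists, use the single pair $(T,\emptyset)$ as the distribution. In either case $|T\setminus F|=O(h\log m/J)$.

Stop when $\max_eR_e\ge2\ln m$. Each step adds at least $1/2$ to at least $h/J$ values, so there are $O(J\log m)$ steps. Each step multiplies $\sum_e\exp(R_e)$ by at most $1+2\sigma\omega$. If $\Omega$ is the total mass, then $\max_eR_e\le\ln m+2\sigma\Omega$, and therefore $\max_eR_e\le4\sigma\Omega$. A pair sampled in proportion to its mass thus satisfies
$$\mathbb E\big[\operatorname{load}_T(f)\,\mathbf 1_{f\in F}\big]\le4\sigma a_f .$$

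Contract $F$ and sparsify by Benczúr–Karger sampling [6]. This leaves $h\operatorname{polylog}(m)/J$ edges and preserves each weight in expectation. With probability $1-m^{-10}$, it also preserves all cuts within a factor of $2$. Recursively sample a forest $F'$ of the sparsifier and return $F\cup F'$. If the sparsifier has too many edges, more than doubles the total weight, or loses connectivity, return any spanning forest.

Suppose the recursive call has expected load at most $\beta'\ge1$ times the weight. Conditioned on $(T,F)$, an edge $e\notin F$ then has expected load at most $3\beta'a_e$, including the failure event.

Now let $f\in F$, and let $Z_f$ be its fundamental cut in $T$. A cycle through $f$ contains a second edge of $Z_f$, and that edge is not in $F$. Applying this to the fundamental cycles of $F\cup F'$ gives
$$\operatorname{load}(f)\le a(Z_f)+\sum_{e\in Z_f\setminus F}\operatorname{load}(e).$$
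Since $a(Z_f)=\operatorname{load}_T(f)$, the ratio for this call is at most $3\beta'+4\sigma(1+3\beta')$. The recursion has depth $O(\sqrt{\log m})$, which proves the lemma. □

### 3.3 REPRICE

**Algorithm 2** Repricing

```
1: function REPRICE(j)
2:     discard E_i for all i > j
3:     G_j ← the live graph with all arcs outside E_j contracted
4:     sample Θ(log m) spanning forests of G_j by Lemma 3.3
5:     for each forest, find π on G_j such that c + ∇π vanishes on the forest
6:     c ← the vector c + ∇π whose (N_{j+1}+1)-st largest absolute value on G_j is least
7:     E_{j+1} ← the N_{j+1} arcs of G_j of largest |c_e|, and all large arcs
8:     if j < L and E_{j+1} is not overfull then REPRICE(j+1)
```

If $G_j$ has at most $N_{j+1}$ arcs, line 6 takes any forest and line 7 takes all arcs. The call changes no cost outside $E_j$.

The deepest existing set is overfull at the end of a scale. Either it stopped the recursion, or it is $E_{L+1}$ and contains a large arc. So line 10 of Algorithm 1 is well defined, and REPRICE$(j)$ is called only when $|E_j|\le2N_j$.

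After repricing, every large arc closes a cycle with arcs that are not large. Summing (3) around this cycle gives $|d_e|=O(mH)$. Thus ADVANCE receives polynomially bounded input.

Call an execution of line 6 *successful* if the following holds for every $\tau\ge0$:

> If some potential on $G_j$ leaves at most $N_{j+1}/(2\beta)$ arcs with absolute cost above $\tau$, then the chosen potential leaves at most $N_{j+1}$ arcs with absolute cost above $m\tau$.

Each execution is successful with high probability. To see this, take the least $\tau$ satisfying the hypothesis, and let $F$ be its set of exceptional arcs. The expected number of arcs that lie in $F$ or whose forest path meets $F$ is at most $\beta|F|\le N_{j+1}/2$. Every other arc receives cost $0$ or the cost of a cycle avoiding $F$, which is at most $m\tau$ in absolute value. By Markov's inequality each forest works with probability at least $1/2$.

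A *period* of level $j$ lasts from the creation of $E_j$ until it is discarded.

**Lemma 3.4.** *If all executions are successful, a period of level $j$ contains $O(K\beta\log^2m)$ calls to REPRICE$(j)$.*

*Proof.* Number the calls in the period. Between consecutive calls, $\lambda$ at least doubles and $E_{j+1}$ becomes overfull. Let $\hat E$ be the set $E_j$ at the last call, so $|\hat E|\le2N_j$.

Consider the components formed by the live arcs outside $E_j$. During the period they only split. Each arc of $\hat E$ has two *ends*. Let $\Pi$ be the sum of three nonincreasing quantities:

- the number of arcs of $\hat E$ not yet in $E_j$;
- the number of live arcs of $\hat E$;
- the sum, over all ends, of $\log_2$ of the number of ends in the same component.

Initially $\Pi=O(N_j\log m)$. We claim that, for a suitable $q=O(\log m)$, the value $\Pi$ drops by at least $\max\{1,N_{j+1}/(2\beta)\}$ between calls $i$ and $i+q$. The lemma follows, since $N_j\le2K\max\{1,N_{j+1}\}$.

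Call an end *displaced* if the number of ends in its component at least halves between these calls. Let $F$ be the set of arcs of $G_j$ at call $i$ that have a displaced end or are deleted by call $i+q$. The drop is at least $|F|$, so we may assume $|F|\le N_{j+1}/(2\beta)$.

Let $c$ be the cost vector at call $i$, and let $\lambda'$ be the multiplier at call $i+q$. By (3) there is a potential $\pi$ with $|c+\nabla\pi|\le3H/\lambda'$ on all arcs live at call $i+q$. The live arcs then outside $E_j$ are not large, and their costs have not changed since call $i$. Hence $\pi$ varies by at most $4mH/\lambda'$ on each component at call $i+q$.

The undisplaced ends of a component at call $i$ all lie in one component at call $i+q$. Give the old component the value of $\pi$ at one such end, if there is one. This defines a potential on $G_j$ under which every arc outside $F$ has absolute cost at most $11mH/\lambda'$.

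By success, every arc of $G_j$ not placed in $E_{j+1}$ by call $i$ has absolute cost at most $11m^2H/\lambda'$. Up to call $i+1$ the multiplier is at most $2^{1-q}\lambda'$. Choose $q$ with $2^{q-1}\ge11m^2H/\delta$. Then none of these arcs becomes large before call $i+1$.

Yet $E_{j+1}$ becomes overfull. So more than $N_{j+1}$ new arcs entered $E_j$, which proves the claim. □

*Proof of Lemma 3.2.* With probability at least $1/2$, all executions in the first $m^2$ scales are successful. Each call to REPRICE$(j)$ starts one period of level $j+1$. By Lemma 3.4, the sum of $N_j$ over all calls to REPRICE$(j)$, for all $j$, is at most
$$(L+1)\,mK\cdot O(\beta\log^2m)^{L+1}=m^{1+o(1)}.$$

The arcs found large in a scale all belong to the set $E_j$ with which the next scale begins, and $|E_j|\le2N_j$. So $Q=m^{1+o(1)}$.

We find large arcs with a heap on $|c_e|$. For each $j$, we keep the live arcs outside $E_j$ in a dynamic connectivity structure, from which we read off $G_j$. Its updates are charged to deletions and to changes of $E_j$. A call to REPRICE$(j)$ then takes $m^{o(1)}N_j$ amortized time, excluding recursion. □

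## 4 Advancing the slacks

This section proves Lemma 3.1. For sufficiently large constants $C_1$ and $C_2$, chosen in this order, set
$$\gamma=(C_1\alpha\log m)^{L+1},\qquad\kappa=\frac1{C_2\alpha\gamma},\qquad\varepsilon=\frac\kappa{4\alpha},\qquad\zeta=\frac\varepsilon{100(L+2)} .$$
All of $\gamma$, $1/\kappa$, $1/\varepsilon$ and $1/\zeta$ are $m^{o(1)}$.

A call to ADVANCE runs a clock $\theta$ from $0$ to $1$. While the clock runs, $s$ moves with a velocity equivalent to $d$. If $\Lambda$ is the multiplier at the start of the call, the analysis takes $\lambda=(1+\theta)\Lambda$. Thus (3) holds at all times.

### 4.1 Centering

**Weights.** Define
$$\psi(s)=-\ln s+\frac1{Us},\qquad u(s)=-\psi'(s)=\frac1s+\frac1{Us^2}.$$
The function $u$ is decreasing and satisfies $|u'|\le2u^2$. Write $u_e=u(s_e)$. The *movement* during an interval of the execution is $\sum_e\int u_e\,|ds_e|$.

Each live arc has a weight $w_e$, a dyadic rational of $O(\log m)$ bits, with
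$$|u_e-w_e|\le\varepsilon w_e .\tag{4}$$
Weights are initialized to relative error $\varepsilon/4$. To *check* an arc, we compute $s_e$. If $s_e\ge H$, we delete the arc. Otherwise, if $|u_e-w_e|>\varepsilon w_e/2$, we reset $w_e$ to relative error $\varepsilon/4$. A deletion or reset is a *touch*.

Section 4.3 schedules the checks so that
$$s_e\text{ changes by at most }\varepsilon/(16w_e)\text{ between consecutive checks of }e.\tag{5}$$
Since $1/u$ is $2$-Lipschitz and $1/u(s)\le s$, this preserves (4) and keeps $0<s_e\le2H$. All invariants in this section are proved together, by induction over the execution.

Each reset requires movement $\Omega(\varepsilon)$ on its arc. So total movement $M$ causes at most $m+O(M/\varepsilon)$ touches.

**Centering steps.** One copy of the structure of Theorem 2.2 holds the live graph, with capacities $w$ and $g=\phi-\partial w$. The state is *centered* if $|g(X_f)|\le2\varepsilon\operatorname{cap}(f)$ for every tree edge $f$.

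Otherwise we take a violating edge $f$ and perform a *centering step*. It adds $\eta\nabla\mathbf 1_{X_f}$ to $s$, where $|\eta|=\zeta/\operatorname{cap}(f)$ and $\eta$ has the sign of $g(X_f)$.

In a centered state, $|g(X)|$ is at most $\kappa$ times the weight of the live arcs crossing $X$, for every $X$. If some live arc crosses $X$, this follows from Theorem 2.2, because the dummy path at most doubles the cut. If none does, then $g(X)=0$, because $x^*$ uses only live arcs. By the max-flow min-cut theorem there is a feasible flow $x$ with
$$|x_e-w_e|\le\kappa w_e\quad\text{for every live arc }e.\tag{6}$$
This flow appears only in the analysis.

**Energy.** Define
$$\Phi=\sum_{e\text{ live}}\big(x^*_es_e+\psi(s_e)-\psi(2H)\big).$$
Every term is nonnegative, so deletions do not increase $\Phi$. The clock will run only in centered states.

**Lemma 4.1.** *A centering step decreases $\Phi$ by at least $\varepsilon\zeta$. At all times $\Phi=O(m\log m)$ and $1/(4H)\le w_e\le m^{O(1)}$. No arc used by $x^*$ is deleted.*

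*Proof.* The gradient of $\Phi$ is $x^*-u$. For the change $\Delta s$ of a centering step,
$$(x^*-w)\cdot\Delta s=-\eta\,g(X_f)\le-2\varepsilon\zeta,\qquad\|\Delta s\|_w\le\zeta .$$
By (4), the step decreases $\Phi$ by at least $\varepsilon\zeta$.

In a centered state, (4) and (6) give $u_e\le2U$. Hence $s_e\ge1/(2U)$ and $u_es_e\le3$. By (3), $(x^*-x)\cdot s\le-\lambda\operatorname{gap}(x)+1$. Therefore $x^*\cdot s\le4m+1$ and $\Phi=O(m\log m)$.

The same bound holds initially, and $\Phi$ does not increase while the state is not centered. So the bound always holds. It implies $1/(Us_e)=O(m\log m)$, which together with $s_e\le2H$ bounds the weights. It also implies $x_e^*s_e<H$. Since $x^*$ is integral, an arc with $s_e\ge H$ has $x_e^*=0$. □

The next lemma says that the energy pays for the gap, summed over the growth of $\lambda$.

**Lemma 4.2.** *Consider two centered moments, with primes denoting the later one. Let $x'$ satisfy (6) at the later moment, and let $M_0$ be the movement between them. Then*
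$$(\lambda'-\lambda)\operatorname{gap}(x')\le\Phi-\Phi'+3\kappa M_0+U\|\xi'-\xi\|_1 .$$

*Proof.* Drop from $\Phi$ the nonnegative terms of the arcs deleted in between. This gives
$$\Phi-\Phi'\ge(x^*-x')\cdot(s-s')+\sum_e\int_{s'_e}^{s_e}\big(x'_e-u(z)\big)\,dz .$$
By (3), the first term is at least $(\lambda'-\lambda)\operatorname{gap}(x')-U\|\xi'-\xi\|_1$.

We have $|x_e'-u(s_e')|\le3\kappa u(s_e')$, and $u$ is decreasing. Thus $x_e'-u(z)\ge-3\kappa u(z)$ for $z\ge s_e'$, and $u(z)-x_e'\ge-3\kappa u(z)$ for $z\le s_e'$. Each integral is therefore at least $-3\kappa$ times the movement of its arc. □

### 4.2 Phases

By (1) and (6), a centered state has $\|c^*\|_w\le2\operatorname{gap}(x)$. So a velocity of nearly least $w$-norm among those equivalent to $d$ moves slowly enough for Lemma 4.2 to pay for it. We cannot afford to recompute such a velocity after every touch. Instead we write it as a sum $p_0+\dots+p_L$, in which deeper terms correct for more recent touches.

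Let $t_j=\lceil t/K^j\rceil$, so that $t_0=t$ and $t_{L+1}=1$. Each level $j\le L$ works in *phases*, and a phase at level $j$ has *budget* $B_j=\kappa\varepsilon\,t_{j+1}$. The vector $p_j$ is computed when the phase opens. Whenever an arc is touched, its entry in every current $p_j$ is recorded and set to zero.

**Opening a phase.** At level $0$, let $d_0=d$ and let $S$ be its live support. At level $j\ge1$, let $d_j$ be the value of $p_0+\dots+p_{j-1}$ when level $j-1$ was opened, minus its present value. Let $S$ be the live arcs touched since that opening; they support $d_j$.

Level $j$ has its own tree $T$, which we now update to represent the live arcs outside $S$ with their current weights. Rounding tree capacities up to powers of two, we minimize
$$\sum_{e\in S}w_e\,|d_j(e)+\nabla\pi(e)|+\sum_f\operatorname{cap}(f)|\eta_f|\qquad\text{over }\pi=\sum_f\eta_f\mathbf 1_{X_f}.\tag{7}$$
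Set $p_j=d_j+\nabla\pi$, and let $\nu_j$ be $1$ plus the minimum.

By (2), $\|p_j\|_w\le\nu_j$. This remains true throughout the phase, because an entry is zeroed when its weight changes. The phase is *over* once the clock has advanced by $B_j/\nu_j$, or once $t_{j+1}$ touches have occurred since it opened.

**Algorithm 3** Advancing the slacks

```
1: function ADVANCE(d)
2:     θ ← 0
3:     while θ < 1 do
4:         if the state is not centered then do a centering step
5:         else if an open phase is over then close it and all deeper phases
6:         else if some level has no open phase then open the least such level
7:         else run the clock, with ds/dθ = p_0 + ... + p_L,
                until a check is due, a phase is over, or θ = 1
8:         perform all checks that are due
9:     close all phases
```

A phase at level $j$ has $|S|\le t_j$. By induction on $j$, we have $p_0+\dots+p_j\equiv d$ when level $j$ opens. A single touch ends the phase at level $L$, so the velocity in line 7 is always equivalent to $d$.

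**Lemma 4.3.** *When level $j$ opens, with $x$ as in (6),*
$$\nu_j\le2\alpha\Big(2\Lambda\operatorname{gap}(x)+\sum_{i<j}\nu_i+3\Big).$$
*Moreover, $\nu_j$ and $\|d_j\|_1$ are $m^{O(1)}$, and (7) can be solved in $m^{o(1)}t_j$ time.*

*Proof.* We have $d_j\equiv d-\sum_{i<j}p_i$. Also $\|d-\Lambda c\|_w\le2Um\delta\le1$ and $\|c^*\|_w\le2\operatorname{gap}(x)$. So some potential $\pi$ satisfies
$$\|d_j+\nabla\pi\|_w\le2\Lambda\operatorname{gap}(x)+1+\sum_{i<j}\nu_i .$$

A minimizer of the left side can be chosen so that $d_j+\nabla\pi$ vanishes on a spanning forest, and hence so that $|\pi|\le\|d_j\|_1$. Provided this norm is polynomially bounded, the dummy path contributes at most $1$. The converse of (2) now gives the stated inequality, the factor $2$ coming from the rounded capacities.

For the polynomial bounds, (3) gives $\Lambda\operatorname{gap}(x)\le x\cdot s+1=O(m)$. We have $\|d_0\|_1=O(m^2H)$, and $\|d_j\|_1\le4H\sum_{i<j}\nu_i$ for $j\ge1$. Induction on $j$ gives $\nu_j\le m\cdot O(\alpha)^{j+1}=m^{1+o(1)}$.

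To solve (7), extract with top trees the subtree of $T$ spanning the endpoints of $S$. Replace each path between consecutive endpoints or branching nodes by its edge of least capacity. This does not change the minimum, and leaves $O(|S|)$ tree edges. The remaining problem is the dual of a minimum-cost circulation on $O(|S|)$ edges. Theorem 2.1 solves it, with all $\eta_f$ multiples of $\delta$. □

### 4.3 Maintaining the slacks

The vectors $p_j$ may be dense, so we store them implicitly. Each level has two copies of the structure of Theorem 2.2, a *probe* and an *accumulator*. They receive the same edge updates, and only when a phase opens. They therefore share one tree, which is fixed during the phase.

A top tree evaluates $\pi=\sum_f\eta_f\mathbf 1_{X_f}$ at any node, and hence gives any entry of $p_j$. We store $s_e$ as the sum of an explicit offset, the potential differences in the centering copy and the accumulators, and the contributions of the open phases. A check thus takes $m^{o(1)}$ time. Checks are scheduled as follows.

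1. A centering step is a toggle in the centering copy. We check the reported arcs.
2. When a phase opens, we toggle each $f$ by $(B_j/\nu_j)\eta_f$ in the probe. The reported arcs and the arcs of $S$ are *listed*. We check them now, and again whenever the phase has moved them by another $\zeta/w_e$. There are at most $B_j/\zeta$ such later checks.
3. When a phase closes after clock time $\ell$, we toggle each $f$ by $\ell\eta_f$ in the accumulator. For arcs that are in $S$ or were touched during the phase, we correct the offsets so that no slack changes. We check the listed, touched, and reported arcs.

**Lemma 4.4.** *This schedule guarantees (5). The amortized time is $m^{o(1)}$ per centering step, $m^{o(1)}$ per touch, and $m^{o(1)}B_j$ per phase at level $j$.*

*Proof.* Fix an interval between consecutive checks of $e$, and measure changes in units of $\zeta/w_e$. In any copy that does not report $e$, two values of the potential difference across $e$ differ by at most $2$. So centering contributes at most $3$, including the last step.

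At each level, one of three cases holds throughout the interval.

- The arc has been touched in the current phase. The level contributes $0$.
- The arc is listed. The level contributes at most $1$.
- The arc is unlisted. The probe did not report it, so each phase moves it by at most $2$. The level contributes at most $2$ through the accumulator, and at most $2$ for each of the phases open at the two ends of the interval.

The total is at most $(3+6(L+1))\zeta/w_e\le\varepsilon/(16w_e)$.

A touch causes $O(1)$ updates in each copy. A phase causes $O(t_j)$ further updates and toggles, and its toggles have $\sum|\eta|\operatorname{cap}(f)=O(B_j)$. Since $t_j\le Kt_{j+1}=m^{o(1)}B_j$, Theorem 2.2 and Lemma 4.3 give the time bounds. □

### 4.4 Counting the phases

*Proof of Lemma 3.1.* Only the running time remains. Consider any finite prefix of the execution, across all scales. Let $W_j$ be the total budget of its phases at level $j$, and let $D=\sum_jW_j$. Let $Z$ be $\zeta$ times the number of centering steps. The total movement satisfies $M\le2(D+Z)$.

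We first bound $Z$. While the clock runs with velocity $p\equiv d$,
$$\frac{d\Phi}{d\theta}=(x^*-x)\cdot p+(x-u)\cdot p\le-\Lambda\operatorname{gap}(x)+Um\delta+2\kappa\|p\|_w .$$
So running the clock raises $\Phi$ by at most $1+2\kappa D$ in total. Lemma 4.1 and $\kappa=4\alpha\varepsilon$ give
$$\varepsilon Z\le O(m\log m)+2\kappa D,\qquad \kappa M=O(\alpha m\log m+\alpha\kappa D).\tag{8}$$

Next let $Y=m\log m+\kappa M+Q$. We claim that
$$W_j=O(\alpha\log m)\Big(Y+\sum_{i<j}W_i\Big).\tag{9}$$
A *run* is the sequence of level-$j$ phases within one phase of level $j-1$, or within one scale if $j=0$. Phases in a run have equal budgets. We distinguish four kinds.

1. *The last phase of a run.* These have total budget at most $W_{j-1}$, or at most $Q$ if $j=0$.
2. *Phases ended by $t_{j+1}$ touches.* These have total budget at most $\kappa\varepsilon$ times the number of touches, which is $O(m+\kappa M)$.

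Every other phase lasts for its full clock time $\ell=B_j/\nu_j$. It is followed in its run by a phase with some value $\nu_j'$, which opens with a flow $x'$ satisfying (6).

3. *Phases with $\nu_j'\ge\nu_j/2$.* By Lemma 4.3,
$$B_j\le2\ell\nu_j'\le4\alpha\Big(2\ell\Lambda\operatorname{gap}(x')+\sum_{i<j}\ell\nu_i+3\ell\Big).$$
Over all such phases, the terms $\ell\nu_i$ sum to at most $W_i$, and the terms $\ell$ sum to at most $Q$. The quantity $\ell\Lambda$ is the growth of $\lambda$ between the two openings. Apply Lemma 4.2 to every pair of consecutive openings at level $j$. The left sides are nonnegative, and the energy terms on the right telescope. Hence the terms $\ell\Lambda\operatorname{gap}(x')$ sum to $O(m\log m+\kappa M)$.
4. *Phases with $\nu_j'<\nu_j/2$.* Since $1\le\nu_j\le m^{O(1)}$, at most $O(\log m)$ of these occur in a row. We charge them to the next phase of another kind in the same run.

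This proves (9). Induction on $j$ gives $D\le\gamma Y$, and then (8) gives
$$D\le O(\gamma)(\alpha m\log m+Q)+O(\gamma\alpha\kappa)\,D .$$
By the choice of $\kappa$, the last term is at most $D/2$. Thus $D$ and $Z$ are both $m^{o(1)}(m+Q)$, and so is the number of touches. Lemma 4.4 bounds the time of the prefix by $m^{o(1)}(m+Q)$. Since the prefix was arbitrary, every call terminates and the bound holds for the whole execution. □

## 5 Geometric matching and transportation

### 5.1 Reduction to minimum-cost flow

The following biclique construction is standard; see, for example, Cabello *et al.* [9].

Cover space by a constant number of simplicial cones, on each of which the norm equals a linear function $\langle y,\cdot\rangle$. The condition that $b-a$ lies in a given cone is a dominance relation. A range tree covers the pairs satisfying it by bicliques of total size $O(n\operatorname{polylog}n)$.

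Give each biclique a hub $h$, with arcs $(a,h)$ of cost $-\langle y,a\rangle$ and arcs $(h,b)$ of cost $\langle y,b\rangle$. Every pair $(a,b)$ is joined by a path, and every such path costs exactly $\|a-b\|$. Pairing the incoming and outgoing flow at each hub converts an integral flow into a transportation map.

Theorem 1.1 now gives the first bound of Theorem 1.3. The second bound follows by using the complete bipartite network.

For partial matching, add a source of supply $k$ with unit-capacity arcs to $A$, and a sink with unit-capacity arcs from $B$. This solves the problem in $n^{1+o(1)}$ expected time.

### 5.2 Reduction to $O(k)$ points

The next lemma completes the proof of Theorem 1.2. A related counting bound of $O(k\log k)$, for the objects used by Pareto-optimal assignments, is due to Asinowski, Keszegh, and Miltzow [5].

**Lemma 5.1.** *Under the assumptions of Theorem 1.2, a set of $O(k)$ points containing an optimal matching of size $k$ can be found in $O((n+k^{1+o(1)})\operatorname{polylog}n)$ expected time.*

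*Proof.* Range trees support nearest-neighbor queries under deletions in polylogarithmic time. Eppstein's reduction [11] extends this to bichromatic closest pairs.

Remove a closest red-blue pair $2k$ times, or until one color runs out. Let $A_0$ and $B_0$ be the removed points. Some optimal matching has an endpoint in $A_0\cup B_0$ on every edge. This is immediate if a color ran out. Otherwise, an edge with no such endpoint costs at least as much as every removed pair. The other $k-1$ edges meet at most $2k-2$ removed pairs, so a free pair can replace it.

Let $B_1=B\setminus B_0$. We shrink $B_1$ to $O(k)$ points; the set $A\setminus A_0$ is treated symmetrically. We may assume $|B_1|>3|A_0|$.

Let $M$ be a minimum-cost matching of all of $A_0$ into $B_1$. It suffices to keep the points of $B_1$ used by $M$. Indeed, suppose a matching $M'$ of a subset of $A_0$ into $B_1$ uses another point. The alternating path from that point ends at a point used by $M$ and not by $M'$. Exchange the two matchings along this path. Since $M$ is optimal, $M'$ does not become more expensive.

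We compute $M$ in rounds, maintaining a set $W\subseteq B_1$ that is initially empty. Each round has three steps.

1. Each $a\in A_0$ in turn *picks* its nearest unpicked points of $B_1$, until two of its picks lie outside $W$.
2. Assign each $a\in A_0$ either to a picked point, using no point twice, or to an *escape*. The escape costs the distance from $a$ to the nearest unpicked point. Among assignments using all of $W$, find a cheapest one. By Section 5.1, this is a flow problem with $O(k\operatorname{polylog}k)$ arcs.
3. While an escaping point has an unused pick of its own, assign it there; this does not raise the cost. Let $W$ be the set of points now used.

We claim that requiring the use of $W$ does not raise the optimum in step 2. By induction, the previous assignment is optimal for its round without that requirement. Take an unconstrained optimum for this round that uses as much of $W$ as possible, and suppose it misses a point of $W$.

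The alternating path from the missed point ends at an escape or at a point outside $W$. Exchange the two assignments along the path. In the previous assignment, represent a new pick or a new escape by the old escape, which costs no more. The previous assignment cannot improve. So the present one remains optimal and uses more of $W$, a contradiction.

The unconstrained problem is a relaxation of the one defining $M$. Hence, once no point escapes, the assignment can serve as $M$.

Let $z_i$ be the number of escapes after round $i$, with $z_0=|A_0|$. Each escaping point has two picks that entered $W$ in this round, while $W$ grew by $z_{i-1}-z_i$. Thus $2z_i\le z_{i-1}-z_i$, and there are $O(\log k)$ rounds. Each point of $A_0$ has at most two unused picks, so there are at most $3|A_0|$ picks in total. Theorem 1.1 gives the running time. □
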